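# Semantic Alignment: Mutual Understanding Forces a Hidden Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A listener can show that he has understood a message by summarizing it in his own words. The semantic alignment problem, posed by Can for his spin glass model of semantic compression, asks whether this forces the listener's semantic space to be a copy of the speaker's. We prove that it forces an isometry on all but a vanishing fraction of directions, and yet places no constraint on the distances between words. At any positive temperature and any single compression ratio, a listener with finite distortion whose summaries are asymptotically optimal for the speaker has the same embedding as hers, up to a rotation, a matrix of rank $o(N)$ and a matrix of norm $o(1)$, where $N$ is the size of the lexicon. His embedding may have any dimension and any norm, and may depend on hers. We obtain the same conclusion, up to scale, at zero temperature under strong compression and a spectral assumption. Conversely, every bounded Euclidean geometry of the lexicon is realized, up to scale and a vanishing error, by a listener whose summaries are asymptotically optimal for a Gaussian speaker. The proofs use no replica ansatz.

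## I. Introduction

Two people cannot compare their representations of meaning directly. They can only compare what they say. When a listener returns a good summary, we take it as evidence that his words mean what ours do. The same inference is made about language models, and is closely related to the proposal that capable systems converge to a common representation [2].

Can [1] introduced a model in which this inference can be examined. Each of $N$ words is a vector, the meaning of a message is the sum of its word vectors, and a summary is a shorter message with nearly the same sum. Finding the best summary is a spin glass problem. After computing its replica symmetric phase diagram, Can considers two speakers with private embeddings. Alice sends a message, Bob compresses it using his embedding, and Alice judges the result using hers. Can asks whether her approval implies that their semantic spaces are aligned. He argues that it does, and that what they must share is the position of the words relative to one another.

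Existing identifiability results do not decide this question. Softmax models with exactly equal output distributions have linearly equivalent representations [3], and agreement of similarity kernels can give orthogonal equivalence [4]. However, Nielsen et al. [5] showed that a small relative entropy does not in general imply similar representations. Their positive result compares log-likelihoods, including those of outputs that are almost never produced. For lattice systems, the fact that an equilibrium state determines the interaction goes back to Griffiths and Ruelle [6]. Quantitative versions for Ising models treat a single parameter [7], or couplings with bounded absolute row sums [8]. In Can's model these row sums grow like $\sqrt N$, and nothing bounds the norm of Bob's couplings. Moreover, Alice sees only thermodynamic densities, so she tolerates a relative entropy that diverges with $N$.

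In this paper, we show that alignment is necessary in one precise sense and unnecessary in another. Theorems 1 and 2 show that a Bob who satisfies Alice carries an almost isometric copy of her embedding on a subspace of codimension $o(N)$. Theorem 1 holds at every positive temperature, for structured as well as random lexicons, whether or not replica symmetry is broken. Theorem 2 treats exact minimizers. Theorem 3 shows that the remaining directions can carry any geometry whatsoever, and can dominate the distances between words.

## II. Mathematical Model of Two Speakers

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $\Omega_k$ for the set of vectors in $\{0,1\}^N$ with $k$ ones. All objects are sequences indexed by $N$.

**Assumption 1:** The message $c$ is uniform on $\Omega_L$, and a summary is an element $x\in\Omega_{\bar L}$. As $N\to\infty$,
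$$L/N\to\ell,\qquad \bar L/N\to\bar\ell,\qquad 0<\bar\ell\le\ell<1 .$$

**Assumption 2:** Alice's word vectors are the columns $a_i$ of a matrix $A$, and $\|A\|$ is bounded. Her Hamiltonian is
$$H_A(c,x)=\tfrac12|A(c-x)|^2 .$$

We call Alice *Gaussian* if $A$ is $P\times N$ with independent $\mathcal N(0,1/N)$ entries and $P/N\to\alpha\in(0,\infty)$. This is the model analyzed in [1]. Assumption 2 also allows correlated and deterministic lexicons.

**Assumption 3:** Bob's word vectors are the columns $b_i$ of a matrix $B$, which may have any number of rows and may depend on $A$ in any way. His Hamiltonian is $H_B(c,x)=\frac12|B(c-x)|^2$. At temperature $T>0$ he draws his summary from
$$\mu_B(x|c)\propto\pi(x)\,e^{-H_B(c,x)/T},$$
where $\pi$ is an arbitrary prior on $\Omega_{\bar L}$. At $T=0$ he returns a minimizer of $H_B(c,\cdot)$.

The prior lets Bob have preferences of his own about which words go together. A difference between the two speakers' positive temperatures can be absorbed into $B$. We denote the Gram matrices by
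$$J=A^{\mathsf T}A,\qquad K=B^{\mathsf T}B .$$

## III. Statistical Mechanics of Understanding

A *summarizer* is a conditional law $\nu(x|c)$. Alice scores it by her free energy density and her *regret*,
$$f_A(\nu)=\frac1N\Big[\mathbb E_\nu H_A(c,x)-T\,\mathrm{Ent}_\nu(x|c)\Big],\qquad \mathcal R(\nu)=f_A(\nu)-\min f_A ,$$
where Ent is the Shannon entropy. We say that $\nu$ **passes** if $\mathcal R(\nu)\to0$.

At $T=0$, the regret is the excess of the average distortion over the minimal distortion $D_{min}$ of [1]. At $T>0$, the optimal summarizer is Alice's Gibbs measure $\mu(x|c)\propto e^{-H_A/T}$, and
$$\mathcal R(\nu)=\frac TN\,\mathrm{KL}(\nu\|\mu),$$
with the relative entropy averaged over $c$. Passing is a weak requirement. For instance, it holds whenever the summaries can be coupled with Alice's own so that they differ in $o(N)$ words on average.

We say that Bob is **aligned** with Alice at scale $\kappa=\kappa_N>0$ if there is a subspace $V\subset\mathbb R^N$ of codimension $o(N)$ such that
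$$\sup_{v\in V,\ |v|=1}\Big|\,|Bv|^2-\kappa|Av|^2\Big|\to0. \tag{1}$$
It is enough to show that, for each $\delta>0$, the matrix $K-\kappa J$ has only $o(N)$ singular values above $\delta$.

Alignment produces an actual isometry. Let $\Pi$ project onto $V$, and pad both semantic spaces with zeros to a common dimension of at least $N$. Take the polar decompositions of $A\Pi$ and $B\Pi$, and use $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$. This gives an orthogonal matrix $O$ with
$$B=\sqrt\kappa\,OA+B_{\rm low}+B_{\rm small},\qquad \operatorname{rank}B_{\rm low}=o(N),\quad\|B_{\rm small}\|\to0 . \tag{2}$$

## IV. Alignment at Positive Temperature

**Theorem 1.** *Let $T>0$. Let $\nu$ be Bob's summarizer $\mu_B$ or, more generally, any summarizer with $\mathrm{KL}(\nu\|\mu_B)=o(N)$. Suppose that Bob's own distortion density is bounded, that is, $\mathbb E_\nu H_B=O(N)$. If $\nu$ passes, then Bob is aligned with Alice at scale $\kappa=1$.*

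A single point $(\ell,\bar\ell,T)$ of the phase diagram suffices. The proof works along any subsequence, so a fixed amount of misalignment always costs a regret bounded away from zero.

By (2), Bob's embedding becomes a rotated copy of Alice's, up to a small error, once $o(N)$ semantic dimensions are projected out of both. The two Gram matrices therefore have asymptotically the same spectral distribution. In particular, a listener who understands a Gaussian Alice needs at least $\min(\alpha,1)N-o(N)$ dimensions.

The proof, given in Appendix B, does not compute the free energy. A Hubbard–Stratonovich field makes the message and the summary conditionally independent under Alice's measure. Relative to that measure, Bob feels the extra field $(K-J)c$. If this field pointed in exponentially many different directions as $c$ varied, it would drive his summaries away from hers, whatever his prior. So it is nearly constant on a large set of messages. An entropy argument shows that such a set cannot be thin in a positive fraction of directions.

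## V. Alignment at Zero Temperature

At $T=0$, rescaling $B$ has no effect, and thermal fluctuations no longer probe the couplings. We fix the units and restrict the outlying eigenvalues as follows.

**Assumption 4 (used only in Theorem 2):** There are a constant $M$ and integers $1\le r=o(N)$ such that at least $N/M$ eigenvalues of $K$ exceed $1/M$, at most $r$ exceed $M$, and $r\max_i|b_i|^2=o(N)$.

This allows both $\|B\|$ and the lengths of the word vectors to diverge.

**Theorem 2.** *Let Alice be Gaussian, $T=0$ and $\ell<1/5$. Almost surely, the following holds simultaneously for all $B$ satisfying Assumption 4. If Bob passes at each of a sequence of relative summary lengths $\bar\ell$ tending to zero, then he is aligned with Alice at a scale $\kappa$ bounded away from $0$ and $\infty$.*

Here $N\to\infty$ at each fixed $\bar\ell$. The proof, given in Appendix C, uses the randomness of the message in place of temperature. Under strong compression, Alice essentially selects word $i$ when $(Jc)_i$ exceeds a threshold, and Bob obeys a similar rule. The two rules can agree only if the $i$th rows of their Gram matrices are nearly parallel, once Bob's outlying eigenvalues are removed. Symmetry then forces a common constant of proportionality.

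## VI. Arbitrary Word Geometry

The low-rank term in (2) cannot be removed, and it can determine all the distances between words.

**Theorem 3.** *Let Alice be Gaussian, and let $y_1,\dots,y_N$ be any deterministic points in the unit ball of a Hilbert space. There is an embedding $B$, with only $\lceil\log^2N\rceil$ more dimensions than $A$, such that*
$$\max_{i,j}\Big|\,N^{-1/100}|b_i-b_j|-|y_i-y_j|\,\Big|\to0 ,$$
*and such that Bob, with a uniform prior, passes at every fixed $T\ge0$, $\ell$ and $\bar\ell$. He has bounded distortion density and satisfies Assumption 4. The limits are in probability over $A$.*

Thus Bob may arrange the lexicon on a line in alphabetical order, or in the pattern of an unrelated language, and still summarize as well as Alice does by her own standard. The construction appends a few very stiff coordinates to her vectors. These set the distances between words. In a summary they act only as a small number of constraints, which can be met by changing $o(N)$ words (Appendix D).

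The codimension $o(N)$ in (1) is also optimal. For any $r=o(N)$, doubling $r$ of a Gaussian Alice's word vectors changes the Hamiltonian by $o(N)$ uniformly. The resulting Bob passes, but (1) fails on every subspace of codimension less than $r$.

## VII. Discussion

*Measuring alignment:* Representations are often compared through pairwise distances, or through scores such as centered kernel alignment. It has been observed that a few dominant dimensions can control these comparisons while having little effect on behavior [9, 10], and that removing them can help [11]. Within Can's model, our theorems make this exact. A few such dimensions can imitate any geometry. Under the hypotheses of Theorem 1 or 2, they are also the only way in which a successful listener can differ from the speaker, apart from rotation, scale and a vanishing error.

*Limitations:* The theorems are asymptotic, and we have not extracted rates. We do not know whether the bounded distortion hypothesis in Theorem 1 can be dropped. At $T=0$, we have not proved that a single compression ratio suffices, and the condition $\ell<1/5$ comes from our estimates. Both speakers form meanings additively, so the results do not cover context-dependent embeddings.

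**In summary**, understanding in this model forces an isometry between two semantic spaces on all but $o(N)$ directions. The relative positions of the words need not reveal it.

## Appendix A: Tools

The letter $C$ denotes constants that may change from line to line. They depend only on $\ell$, $\alpha$ and the bounds in the hypotheses, and in Appendices B and D also on $\bar\ell$ and $T$. Other auxiliary symbols are local to each appendix. We call a set *dense* if its probability is $e^{-o(N)}$. We use four known results.

**(T1) Talagrand's convex concentration inequality** [12]. If $x$ has independent coordinates in $\{0,1\}$ and $\Psi$ is convex and $b$-Lipschitz, then
$$\mathbb P(|\Psi-\mathbb E\Psi|\ge t)\le Ce^{-t^2/Cb^2}.$$

**(T2) Bounded differences** [12]. Suppose that a function of $N$ independent bits changes by at most $b$ when one bit changes, or that a function of a uniform permutation changes by at most $b$ under a transposition. Then it deviates from its mean by $t$ with probability at most $2e^{-t^2/CNb^2}$. Consequently, under a product measure or the uniform measure on $\Omega_k$, a random point is within Hamming distance $o(N)$ of a given dense set with probability tending to one.

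**(T3) Sudakov minoration for random signs** [13]. Let $\varepsilon$ be a vector of independent symmetric signs and let $q\ge1$. If at least $e^q$ vectors $u_a$ satisfy $\|\varepsilon\cdot(u_a-u_{a'})\|_{L^q}\ge D$ for $a\ne a'$, then $\mathbb E\max_a\varepsilon\cdot u_a\ge D/C$.

**(T4) Paving** [14]. For each $\epsilon>0$ there is $k$ with the following property. The indices of any symmetric matrix $X$ with zero diagonal can be split into $k$ blocks whose principal submatrices have norm at most $\epsilon\|X\|$.

We also use the standard dependent rounding procedure [15].

**Lemma 1.** *Let $m\in[0,1]^N$ have integer sum, and let $Y$ have columns of length at most $b$. There is a random $x\in\{0,1\}^N$ with the same sum as $m$, such that $\mathbb Ex=m$ and*
$$\mathbb E|Y(x-m)|^2\le2b^2\sum_im_i(1-m_i).$$

*Proof.* Choose two fractional coordinates $i,j$, and take a mean-zero step along $e_i-e_j$ that stays in the cube and makes one of them integral. Repeat until none is fractional. This is a martingale whose increments $d$ satisfy $|Yd|^2\le2b^2|d|^2$. Sum the expectations. ∎

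## Appendix B: Proof of Theorem 1

### 1. Three lemmas

In Lemmas 2 and 3, $Q$ is a product measure on $\{0,1\}^I$, where $N/2\le|I|\le N$. Its mean $m$ has all coordinates in $[\gamma,1-\gamma]$, for a fixed $\gamma>0$.

**Lemma 2.** *Let $1/N\le s\le1/2$. If at least $e^{sN}$ vectors $u_a\in\mathbb R^I$ have pairwise $\ell_1$ distances at least $dN$, then*
$$\mathbb E_Q\max_au_a\cdot(x-m)\ge\gamma d\sqrt s\,N/C .$$

*Proof.* Generate $x_i$ with conditional mean $m_i+\gamma\varepsilon_i$. By Jensen's inequality, the left side is at least $\gamma\,\mathbb E\max_a\varepsilon\cdot u_a$. The norm $y\mapsto\|\varepsilon\cdot y\|_{L^q}$ is invariant under permutations and sign changes. Hence, for $1\le q\le|I|$,
$$\|\varepsilon\cdot y\|_{L^q}\ge\frac{|y|_1}{|I|}\Big\|\sum_{i\in I}\varepsilon_i\Big\|_{L^q}\ge\frac{|y|_1}C\sqrt{\frac q{|I|}} .$$
Apply (T3) with $q=sN$. ∎

**Lemma 3.** *Let $V$ be dense under $Q$, and suppose that $|X(x-x')|^2\le RN$ for all $x,x'\in V$. Then, for some $k=o(N)$, the singular values of $X$ in decreasing order satisfy $\sum_{j>k}s_j(X)^2\le16RN/\gamma$.*

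*Proof.* Let $z$ and $\Sigma$ be the mean and covariance of $Q(\cdot|V)$. Let $\Pi$ project onto the $k$ lowest eigenvectors of $\Sigma$. The function $\Psi=|\Pi(x-z)|$ is convex and 1-Lipschitz, and $\mathbb E_Q\Psi^2\ge\gamma k/2$. By (T1),
$$Q(\Psi^2\le\gamma k/8)\le Ce^{-\gamma k/C}.$$
Choose $k=o(N)$ so that this is at most $Q(V)/2$. Then $\operatorname{tr}\Pi\Sigma\ge\gamma k/16$, so $\Sigma\succeq\frac\gamma{16}(1-\Pi)$. Therefore
$$RN\ge\operatorname{tr}X\Sigma X^{\mathsf T}\ge\frac\gamma{16}\sum_{j>k}s_j(X)^2. \qquad∎$$

Given $\theta>0$, put $n=\lfloor\theta N\rfloor$. For $c\in\Omega_L$, let $c^*\in\Omega_L$ be obtained by flipping $n$ uniformly chosen ones and $n$ uniformly chosen zeros.

**Lemma 4.** *For all $\delta\in(0,1)$ and $C_0>0$, there are $\theta,\epsilon>0$ such that the following holds for large $N$. Let $\rho$ be a positive probability measure on $\Omega_L$. Let $\mathcal C$ satisfy $\rho(\mathcal C)\ge e^{-\epsilon N}$ and*
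$$\mathbb E[\log\rho(c^*)\,|\,c]\ge\log\rho(c)-C_0n\qquad(c\in\mathcal C). \tag{B1}$$
*If an orthogonal projection $\Pi$ satisfies $|\Pi(c-c')|\le\epsilon\sqrt N$ for all $c,c'\in\mathcal C$, then its rank is less than $\delta N$.*

*Proof.* Set $\epsilon=\delta\theta/100$, and suppose that the rank is at least $\delta N$. Draw $c$ from $\rho(\cdot|\mathcal C)$. Then $\mathrm{Ent}(c)\ge-\mathbb E\log\rho(c)-\epsilon N$, while $\mathrm{Ent}(c^*)\le-\mathbb E\log\rho(c^*)$. By (B1),
$$\mathrm{Ent}(c^*|c)-\mathrm{Ent}(c|c^*)=\mathrm{Ent}(c^*)-\mathrm{Ent}(c)\le(C_0+1)n. \tag{B2}$$
Counting the choices of flips gives $\mathrm{Ent}(c^*|c)\ge2n\log(1/\theta)-Cn$.

We now show that $c^*$ nearly locates a fixed fraction of the flips. Let $t=c^*-c$, so that $|t|^2=2n$. For small $\theta$, the covariance of $t$ given $c$ is at least $\theta/2$ times a projection of rank $N-2$. Hence $\mathbb E|\Pi t|^2\ge\delta n/3$.

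Fix $c_1\in\mathcal C$ and put $y=\Pi(c^*-c_1)$. Since $|y-\Pi t|\le\epsilon\sqrt N$, we have $|y|^2\le3n$ and $\mathbb E\,t\cdot y\ge\delta n/4$. The list $\{i:|y_i|\ge\delta/16\}$ is determined by $c^*$ and has at most $768n/\delta^2$ elements. If it contains $j$ of the flips, then $t\cdot y\le\delta n/8+\sqrt{3nj}$. It follows that $\mathbb Ej\ge\delta^2n/192$.

To recover $c$ from $c^*$, we specify a subset of the list and the other $2n-j$ flips. Using $\binom Nk\le\theta^{-k}e^{\theta N}$, we obtain
$$\mathrm{Ent}(c|c^*)\le(2n-\mathbb Ej)\log(1/\theta)+Cn/\delta^2 .$$
Now (B2) gives $\delta^2\log(1/\theta)/192\le C_0+C/\delta^2$, which is false for small $\theta$. ∎

### 2. Decoupling the message from the summary

Rescale so that $T=1$. Let $M\ge1$ bound both $\|J\|$ and $\mathbb E_\nu|B(c-x)|^2/N$. Put $W=K-J$ and fix $\delta\in(0,1/2)$. We will show that, for large $N$, at most $4\delta N$ singular values of $W$ exceed $\delta$.

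We use the Hubbard–Stratonovich decomposition into product measures, as in [16]. Let $G=(M+1)\mathrm{Id}-J$. Under both $\mu$ and $\nu$, attach to $(c,x)$ the field
$$h=Jc+Gx+G^{1/2}g,$$
where $g$ is an independent standard Gaussian vector. Write $Z(c)=\sum_{x\in\Omega_{\bar L}}\exp(c^{\mathsf T}Jx-\frac12x^{\mathsf T}Jx)$.

Since $|x|^2$ is constant, expanding the Gaussian density cancels both the cross term and the quadratic term in $x$. Under $\mu$, therefore, $c$ and $x$ are independent given $h$. The summary has law proportional to $e^{h\cdot x}$ on $\Omega_{\bar L}$, and the message has law
$$\rho_h(c)\propto Z(c)^{-1}\exp\Big(-\tfrac12(h-Jc)^{\mathsf T}G^{-1}(h-Jc)\Big).$$

Call $c$ *regular* if $\mathbb E[\log Z(c^*)|c]\le\log Z(c)+n$. We have $|\mathbb E[c^*-c|c]|\le Cn/\sqrt N$ and $|c^*-c|^2=2n$. So, when $|h|\le C\sqrt N$, regular messages satisfy (B1) for $\rho_h$, with $C_0$ independent of $\theta$. Fix $\theta$ and $\epsilon$ as in Lemma 4.

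The function $\log Z$ is $M\sqrt N$-Lipschitz. By (T2), its mean absolute deviation from a median is $o(N)$ for uniform $c$. As $c^*$ is also uniform, a uniform message is regular with probability tending to one.

### 3. A dense graph of pairs acceptable to both speakers

The log-likelihood ratio has the form
$$F(c,x)=\log\frac{\mu_B(x|c)}{\mu(x|c)}=x^{\mathsf T}Wc+F_1(c)+F_2(x). \tag{B3}$$
We set $F_2=-\infty$ at all points of $\{0,1\}^N$ outside the support of $\pi$. We have $\mathbb E_\nu|\log(\nu/\mu)|\le\mathrm{KL}(\nu\|\mu)+1$, and likewise for $\mu_B$. Hence $\mathbb E_\nu|F|=o(N)$.

For a suitable $\epsilon_N\to0$, the event
$$\mathcal G=\big\{c\text{ regular},\ |h|\le C\sqrt N,\ |F|\le\epsilon_NN,\ |B(c-x)|^2\le4MN\big\}$$
therefore has $\nu$-probability at least $1/2$. It is dense under $\mu$, because $\nu(\mathcal G)\log(1/\mu(\mathcal G))\le\mathrm{KL}(\nu\|\mu)+\log2$.

Let $Q_h$ be the product measure with log-odds $h_i+\lambda$, where $\lambda$ makes the expected length equal to $\bar L$. An integer mean of a sum of independent bits is also a mode, so $Q_h(\Omega_{\bar L})\ge1/(N+1)$. Define $\tilde\mu$ by drawing $(h,c)$ as under $\mu$, and then drawing $x$ from $Q_h$. On $\Omega_{\bar L}$ we have $\tilde\mu\le\mu\le(N+1)\tilde\mu$. Thus
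$$\eta:=\tilde\mu(\mathcal G)=e^{-o(N)},\qquad\mathbb E_{\tilde\mu}e^F\le1 .$$

Let $I=\{i:|h_i|\le C/\sqrt\delta\}$. When $|h|\le C\sqrt N$, we have $|I^c|\le\delta N$ and $|\lambda|\le C$. The means of $Q_h$ on $I$ then lie in $[\gamma,1-\gamma]$ for some $\gamma=\gamma(\delta)>0$.

Since $\mathbb E_{\tilde\mu}[1_{\mathcal G}-\frac\eta2e^F]\ge\eta/2$, we can fix a value of $(h,x_{I^c})$ for which the same inequality holds conditionally. Write $\rho=\rho_h$, and let $Q$ be the law of $x_I$, with mean $m$. From now on we identify $x$ with $x_I$.

We view $\mathcal G$ as a bipartite graph between messages and summaries. Its $\rho\otimes Q$-measure is at least $\eta/2$, and $\mathbb E_{\rho\otimes Q}e^F\le2/\eta$. After deleting messages of total measure at most $\eta/8$, we may assume that all remaining ones satisfy
$$\mathbb E_Q\,e^{F(c,\cdot)}\le16/\eta^2 . \tag{B4}$$
Two messages, or two summaries, with a common neighbor are at distance at most $4\sqrt{MN}$ in Bob's space.

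### 4. Removing Bob's stiff directions

Let $s>0$ be a small constant, to be chosen last. Let $B_I$ consist of the columns of $B$ indexed by $I$, and let $r(\Lambda)$ count the eigenvalues of $B_IB_I^{\mathsf T}$ above $\Lambda$.

Some message has a dense neighborhood. Applying Lemma 3 to it gives $k=o(N)$ with
$$\sum_{j\ge0}2^j\big(r(2^j)-k\big)_+\le CN/\gamma .$$
Hence there is $\Lambda\ge1$, bounded independently of $N$, such that $r=r(\Lambda)\le s^3N/\Lambda$. Let $\Pi_B$ project Bob's space onto these $r$ eigenvectors.

Write $J_I$ and $W_I$ for the rows of $J$ and $W$ indexed by $I$. Then
$$W_I=X+B_I^{\mathsf T}\Pi_BB,\qquad X:=B_I^{\mathsf T}(1-\Pi_B)B-J_I .$$
For messages with a common neighbor,
$$|X(c-c')|\le C\sqrt{\Lambda N}. \tag{B5}$$

Call a path $(c,x,c')$ in the graph *unbalanced* if $|X(c-c')\cdot(x-m)|>sN$. By (B5) and Hoeffding's inequality, such paths have total measure at most $e^{-2\omega N}$, for some fixed $\omega>0$. We make two further deletions.

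- Delete each edge $(c',x)$ for which the messages $c$ completing an unbalanced path have measure above $e^{-\omega N}$. This removes measure at most $e^{-\omega N}$.
- Then delete each summary whose neighborhood has measure below $\eta/8$. This removes measure at most $\eta/8$.

The remaining graph has measure at least $\eta/8$. Choose a message $c_0$ whose neighborhood has measure at least $\eta/8$. The image of this neighborhood under $\Pi_BB_I$ lies in an $r$-dimensional ball of radius $4\sqrt{MN}$. Cover that ball by $(C/s)^r$ sets of diameter $s\sqrt N$. For small $s$ and large $N$, we obtain a set $V$ of neighbors of $c_0$ with
$$Q(V)\ge e^{-s^2N/\Lambda},\qquad|\Pi_BB_I(x-x')|\le s\sqrt N\quad(x,x'\in V). \tag{B6}$$

Fix $x_0\in V$. Let $\mathcal C_0$ consist of the neighbors $c$ of $x_0$ for which $(c,x_0,c_0)$ is not unbalanced. Then $\rho(\mathcal C_0)\ge\eta/16$.

Put $u(c)=X(c-c_0)$. For $c\in\mathcal C_0$ and $x\in V$, equation (B3) gives
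$$F(c,x)=F(c,x_0)+F(c_0,x)-F(c_0,x_0)+(x-x_0)^{\mathsf T}W_I(c-c_0).$$
The first three terms are $o(N)$. By (B6), the part of the last term containing $\Pi_B$ is at most $CsN$ in modulus. Also $|u(c)\cdot(x_0-m)|\le sN$. Thus $F(c,x)\ge u(c)\cdot(x-m)-CsN$, and (B4) yields
$$\mathbb E_Q\big[1_V\,e^{u(c)\cdot(x-m)}\big]\le e^{CsN}\qquad(c\in\mathcal C_0). \tag{B7}$$

### 5. The extra field is nearly constant

Take any $\lceil e^{sN}\rceil$ messages $c_a\in\mathcal C_0$, and let $\Psi(x)=\max_au(c_a)\cdot(x-m)$. Summing (B7) and applying Markov's inequality gives $Q(\Psi\le CsN)\ge Q(V)/2$. The function $\Psi$ is convex, and it is $C\sqrt{\Lambda N}$-Lipschitz by (B5). So (T1) and (B6) give
$$\mathbb E_Q\Psi\le CsN+C\sqrt{\Lambda N}\sqrt{s^2N/\Lambda}\le CsN .$$
The cutoff $\Lambda$ has cancelled from this bound.

By Lemma 2, the vectors $u(c_a)$ cannot be pairwise $dN$-separated in $\ell_1$, where $d=C\sqrt s/\gamma$ with $C$ large enough. Taking a maximal separated set, we cover $u(\mathcal C_0)$ by at most $e^{sN}$ balls of radius $dN$. Hence, for some $c_1$, we have $|X(c-c_1)|_1\le dN$ on a subset of $\mathcal C_0$ of measure at least $e^{-2sN}$.

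For each such $c$, at most $\sqrt d\,N$ coordinates of $X(c-c_1)$ exceed $\sqrt d$ in modulus. There are at most $\exp(Cd^{1/4}N)$ possibilities for this set of coordinates. Choose the most likely one, and let $X'$ be $X$ with those rows set to zero. We obtain a set $\mathcal C$ of regular messages with
$$\rho(\mathcal C)\ge e^{-Cd^{1/4}N},\qquad|X'(c-c')|\le2\sqrt{dN}\quad(c,c'\in\mathcal C).$$

Let $\Pi$ project onto the right singular vectors of $X'$ with singular values above $\delta$. Then $|\Pi(c-c')|\le2\sqrt{dN}/\delta$ on $\mathcal C$. Since $d\to0$ as $s\to0$, Lemma 4 applies for small $s$ and gives $\operatorname{rank}\Pi<\delta N$.

Finally, pad $X'$ with zero rows. It differs from $W$ by a matrix of rank at most $|I^c|+r+\sqrt d\,N\le3\delta N$. So at most $4\delta N$ singular values of $W$ exceed $\delta$. ∎

## Appendix C: Proof of Theorem 2

### 1. Properties of the Gaussian lexicon

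A superscript $\circ$ means that the diagonal is set to zero. Let $j_i$ be row $i$ of $J^\circ$, and let $z_i=j_i\cdot\mathbf 1$. The following standard facts hold almost surely as $N\to\infty$.

- **(G1)** $\|J\|\le C$. Uniformly in $i\ne l$, we have $J_{ii}\to\alpha$, $|j_i|^2\to\alpha$, $j_i\cdot j_l\to0$ and $\sum_{m\ne i}J_{im}^4\le C/N$.
- **(G2)** The empirical law of the $z_i$ tends to $\mathcal N(0,\alpha)$.
- **(G3)** For small fixed $p$, every principal submatrix of $J^\circ$ of size at most $3pN$ has norm at most $C\sqrt{p\log(1/p)}$.
- **(G4)** Uniformly over disjoint sets $S,S'$, we have $\sum_{i\in S,\,l\in S'}J_{il}^2=\alpha|S||S'|/N+o(N)$.

For the sums in (G1), condition on $a_i$, or on $a_i$ and $a_l$, so that the terms are independent. For (G2), condition on $\sum_ia_i$. Gaussian singular value bounds and a union bound give (G3) and the bound on $\|J\|$. For (G4), condition on the columns in $S$. By Gaussian concentration, the Frobenius norm $\|A_S^{\mathsf T}A_{S'}\|_F$ then deviates by $\epsilon\sqrt N$ with probability at most $2e^{-\epsilon^2N^2/C}$, which permits a union bound.

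We fix such a sequence $A$. Write $p=\bar\ell$ for one of the lengths at which Bob passes. The symbol $\lesssim$ denotes an inequality that holds for all large $N$ at fixed $p$, up to a factor $p^{-o(1)}$ as $p\to0$. Since $\ell<1/5$, we can fix $a$ with
$$\frac\ell{1-\ell}<a<\frac14 .$$

### 2. Alice's threshold rule

Let $\mathbb P$ be the law under which the $c_i$ are independent bits of mean $\ell$. It can be coupled to the uniform law on $\Omega_L$ with $o(N)$ changes. Put $v=\alpha\ell(1-\ell)$ and $\xi=Jc$, so that
$$\xi_i=J_{ii}c_i+\ell z_i+Y_i,\qquad Y_i=j_i\cdot(c-\ell\mathbf 1).$$
By (G1), the variables $c_i,c_l,Y_i,Y_l$ are asymptotically independent, and $Y_i$ is asymptotically $\mathcal N(0,v)$. With (G2), the empirical law of $\xi$ tends in probability to that of $\alpha c_1+\sqrt{\alpha\ell}\,g$, where $g$ is an independent standard Gaussian. This holds under either law of $c$.

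Let $\lambda$ be the upper $p$-quantile of the limit. Then $\lambda^2\sim2\alpha\ell\log(1/p)$. The limiting mass and density on $[\lambda-\alpha-2,\infty)$ are both $\lesssim p$.

Let $x$ be Bob's summary, and let $x^0$ select the $\bar L$ largest $\xi_i$. Suppose that they differ in $\epsilon N\le2\bar L$ places. With probability tending to one,
$$o(N)\ge H_A(c,x)-H_A(c,x^0)=\sum_{i:\,x_i\ne x_i^0}|\xi_i-\lambda|+\tfrac12(x-x^0)^{\mathsf T}J^\circ(x+x^0)+o(N).$$
By the density bound, the sum is $\gtrsim\epsilon^2N/p$, up to $o(N)$. By (G3), the quadratic term has modulus $\lesssim p\sqrt\epsilon\,N$. Hence $\epsilon\lesssim p^{4/3}$.

Put $w=p^a$. Let $\phi$ increase smoothly from $0$ on $(-\infty,\lambda-w]$ to $1$ on $[\lambda,\infty)$, with $|\phi'|\le C/w$ and $|\phi''|\le C/w^2$. Applying functions coordinatewise, we have, with probability tending to one,
$$|x-1_{\xi>\lambda}|^2+|x-\phi(\xi)|^2\lesssim p^{1+a}N. \tag{C1}$$

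### 3. Bob's threshold rule

Write $K=K_0+B_1^{\mathsf T}B_1$, where the second term is the spectral part above $M$. Then $\|K_0\|,\|K_0^\circ\|\le M$. The matrix $B_1$ has rank at most $r$, and its columns are no longer than those of $B$. Put
$$h=K_0c-K_0^\circ x-\tfrac12\operatorname{diag}K_0 .$$
Whenever $x+t\in\Omega_{\bar L}$, Bob's optimality gives
$$0\le-h\cdot t+\tfrac12t^{\mathsf T}K_0^\circ t-B_1t\cdot B_1(c-x)+\tfrac12|B_1t|^2. \tag{C2}$$

By (T4), split the lexicon into a number of blocks independent of $N$, on each of which $K_0^\circ$ has norm at most $p^2$. For a block $S$, maximize $h\cdot t$ over real vectors $t$ supported on $S$, subject to
$$x+t\in[0,1]^N,\qquad B_1t=0,\qquad\mathbf 1\cdot t=0.$$
An optimal vertex has at most $r+1$ fractional coordinates. Round it by Lemma 1 and take the expectation of (C2). By Assumption 4, the maximum is at most $p^2|S|/2+o(N)$.

By linear programming duality, this maximum equals
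$$\min_u\sum_{i\in S}\big[(1-2x_i)(h_i-u_i)\big]_+,$$
where $u$ ranges over the span of $\mathbf 1$ and the rows of $B_1$, restricted to $S$. Summing over blocks gives a fixed space $U$ of dimension $o(N)$ and a vector $u=u(c,x)\in U$ with
$$\sum_i\big[(1-2x_i)(h_i-u_i)\big]_+\le p^2N. \tag{C3}$$

### 4. Making the thresholds deterministic

Replace $h$ by the following function of the message alone:
$$\eta=K_0c-F-\tfrac12\operatorname{diag}K_0,\qquad F=K_0^\circ\phi(\xi).$$
By (C1), $|\eta-h|^2\lesssim p^{1+a}N$. Call word $i$ a *$\tau$-conflict* for $u$ if either
$$\xi_i>\lambda+\tau\ \text{ and }\ \eta_i<u_i-\tau,\qquad\text{or}\qquad\xi_i<\lambda-\tau\ \text{ and }\ \eta_i>u_i+\tau .$$
Fix $\tau>0$. By (C1) and (C3), the number of $\tau/4$-conflicts for $u(c,x)$ is $\lesssim p^{1+a}N$, with probability tending to one.

Since $|\eta|\le C\sqrt N$, at most $p^2N$ of its coordinates lie outside $[-C/p,C/p]$. Clip each $u_i$ to this interval and round it to a grid of mesh $\tau/4$. The resulting vector $\hat u$ has $\lesssim p^{1+a}N$ conflicts at level $\tau/2$.

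The possible values of $\hat u$ are determined by an arrangement of $O(N)$ hyperplanes in $U$, so there are only $e^{o(N)}$ of them. One fixed $\hat u$ therefore serves a set of messages that is dense under $\mathbb P$. By (T2), a typical message is within $o(N)$ flips of that set. Both $\xi$ and $\eta$ are Lipschitz in $c$, with constants independent of $N$. It follows that
$$\frac1N\sum_i\mathbb P(i\text{ is a }\tau\text{-conflict for }\hat u)\lesssim p^{1+a}. \tag{C4}$$

### 5. Tilting one word to its threshold

Let $\mathbb P_i\propto e^{\lambda Y_i/v}\,\mathbb P$. This is a product measure. It leaves $c_i$ unchanged, and gives $c_m$ the mean $\ell+\lambda J_{im}/\alpha+O(J_{im}^2)$ for $m\ne i$. Under it, $Y_i$ is asymptotically $\mathcal N(\lambda,v)$.

On the event $|Y_i-\lambda|\le\sqrt\lambda$, we have
$$\frac{d\mathbb P}{d\mathbb P_i}\ge\exp\Big(-\frac{\lambda^2}{2v}-\frac{\lambda^{3/2}}v-o(1)\Big)\gtrsim p^{1/(1-\ell)} .$$
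The complementary event has $\mathbb P_i$-probability at most $C/\lambda$. Since $1+a>1/(1-\ell)$, (C4) gives
$$\lim_{p\to0}\limsup_{N\to\infty}\frac1N\sum_i\mathbb P_i(i\text{ is a }\tau\text{-conflict for }\hat u)=0. \tag{C5}$$

Next we show that $F_i$ hardly fluctuates under $\mathbb P_i$. Let $k$ be row $i$ of $K_0^\circ$, and let $\chi_l$ be the indicator of $\xi_l\ge\lambda-\alpha-2$. By Taylor's theorem, flipping $c_m$ changes $F_i$ by at most
$$|k_m|\chi_m+\Big|\sum_{l\ne m}k_l\phi'(\xi_l)J_{lm}\Big|+\frac C{w^2}\sum_{l\ne m}|k_l|\chi_lJ_{lm}^2 .$$
Square this and sum over $m$. For the second term use $\|J^\circ\|\le C$. For the third use Cauchy–Schwarz and the fourth moment bound in (G1). The Efron–Stein inequality then gives
$$\operatorname{Var}_iF_i\le Cw^{-4}\sum_lk_l^2\,\mathbb E_i\chi_l .$$

For $l\ne i$, the tilt shifts the mean of $Y_l$ by $\lambda\,j_i\cdot j_l/\alpha+o(1)=o(1)$. By the central limit theorem, $\mathbb E_i\chi_l=\mathbb E\chi_l+o(1)$ uniformly. The columns of $K_0^\circ$ have length at most $M$, so
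$$\frac1N\sum_i\operatorname{Var}_iF_i\lesssim p^{1-4a}, \tag{C6}$$
which tends to zero with $p$.

### 6. The rows are parallel

**Claim.** *For each $\delta>0$ there is $\tau>0$ such that the following holds at each $p$, for large $N$. Suppose that $|z_i|\le1/\delta$, that $\operatorname{Var}_iF_i\le\tau$, and that $i$ is a $\tau$-conflict for some deterministic $\hat u$ with $\mathbb P_i$-probability at most $\tau$. Then $K_0e_i$ is within distance $\delta$ of a multiple of $Je_i$.*

*Proof.* Otherwise, there are counterexamples with $\tau\to0$, in which $N$ is as large as we wish relative to the corresponding $p$. Write
$$K_0e_i=\kappa Je_i+de_i+y,\qquad y\perp e_i,\quad y\perp j_i .$$
The quantities $\kappa$, $d$ and $|y|$ are bounded, and $d^2+|y|^2\ge\delta^2$. Put $R=y\cdot(c-\mathbb E_ic)$. For a deterministic number $b$, we have, in $\mathbb P_i$-probability,
$$\eta_i-\hat u_i=\kappa(\xi_i-\lambda)+dc_i+R-b+o(1).$$

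Pass to a subsequence on which $\kappa$, $d$, $z_i$, $b$ and the law of $(Y_i-\lambda,c_i,R)$ converge, allowing $b=\pm\infty$. The three limiting variables are independent, for the following reasons.

- Neither $Y_i$ nor $R$ involves $c_i$.
- The $O(N^{1/4})$ coordinates with $|y_m|>N^{-1/8}$ contribute negligibly to $Y_i$, by (G1).
- The contributions of the other coordinates to $Y_i$ and $R$ are asymptotically jointly Gaussian. They are asymptotically uncorrelated because $y\perp j_i$.

The variables $R$ have bounded fourth moments. Hence the limit $\Xi$ of $dc_i+R$ has variance at least $\ell(1-\ell)\delta^2$, and $\Xi\ne b$ with positive probability. Given the limits of $c_i$ and $R$, the limit $X$ of $\xi_i-\lambda$ is a nondegenerate Gaussian.

Taking $X$ close to zero and of the appropriate sign, we see that $X$ and $\kappa X+\Xi-b$ have strictly opposite signs with positive probability. The probability of a $\tau$-conflict is therefore bounded away from zero, a contradiction. ∎

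Fix $\delta$, take $\tau$ from the claim, and let $p\to0$. By (C5), (C6) and (G2), the upper limiting fraction of words that fail the conclusion is at most $C\delta^2$. That conclusion does not involve $p$, and $\delta$ is arbitrary. So there are bounded numbers $\kappa_i$ with
$$\sum_i|K_0e_i-\kappa_iJe_i|^2=o(N).$$

Since $K_0$ and $J$ are symmetric, $\sum_{i,l}(\kappa_i-\kappa_l)^2J_{il}^2=o(N)$. Let $\kappa$ be a median of the $\kappa_i$. Applying (G4) to $\{i:\kappa_i\le\kappa\}$ and $\{i:\kappa_i\ge\kappa+\delta\}$ shows that the second set has $o(N)$ elements. The same argument applies below the median. Hence
$$\|K_0-\kappa J\|_F^2=o(N).$$
As $K-K_0$ has rank $o(N)$, only $o(N)$ singular values of $K-\kappa J$ exceed any fixed $\delta$. Finally, $N/M$ eigenvalues of $K$ exceed $1/M$, so $\kappa\|J\|\ge1/M-o(1)$. ∎

## Appendix D: Proof of Theorem 3

Let $r=\lceil\log^2N\rceil$. By the Johnson–Lindenstrauss lemma [17], the points $y_i$ can be mapped into $\mathbb R^r$ with all distances preserved up to a factor $1+o(1)$. Center the images and make them the columns of a matrix $Y$. Then $Y\mathbf 1=0$, and the columns have length at most 3. Set
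$$B=\begin{pmatrix}A\\ N^{1/100}\,Y\end{pmatrix},\qquad H_B=H_A+\tfrac12N^{1/50}|Y(c-x)|^2 .$$
The statement about distances follows because the $|a_i|$ are bounded. Assumption 4 holds because $K-J$ is positive semidefinite of rank at most $r$, and a positive fraction of the eigenvalues of $J$ are bounded away from zero.

We now adjust Alice's optimal summary so that it also suits Bob. Draw $x$ from her Gibbs measure, or uniformly from her minimizers if $T=0$. After averaging over $A$, the law of $(c,x)$ is invariant under permutations of the words. Put
$$\theta=N^{-1/10},\qquad\lambda=N^{9/10},\qquad\Sigma=YY^{\mathsf T},\qquad\zeta=Y\big(c-(1-\theta)x\big).$$
Permutation invariance and $Y\mathbf 1=0$ give $\mathbb E\zeta\zeta^{\mathsf T}\preceq2\Sigma$. By (T2), $|\zeta|\le N^{3/5}$ except with probability at most $2e^{-N^{1/5}/C}$.

On the exceptional event, put $x'=x$. Otherwise define
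$$m=(1-\theta)x+\theta\frac{\bar L}N\mathbf 1+Y^{\mathsf T}(\Sigma+\lambda)^{-1}\zeta .$$
The last term sums to zero, and its entries have modulus at most $3N^{-3/10}=o(\theta)$. So $m\in[0,1]^N$, its sum is $\bar L$, and $|m-x|_1\le2\theta N$. Let $x'$ be the rounding of $m$ given by Lemma 1.

We have $Y(c-m)=\lambda(\Sigma+\lambda)^{-1}\zeta$, whose mean square is at most
$$2\lambda^2\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-2}\big]\le r\lambda .$$
Rounding adds at most $C\theta N$, and the exceptional event contributes $o(1)$. Therefore
$$N^{1/50}\,\mathbb E|Y(c-x')|^2=o(N),\qquad\mathbb E|x'-x|_1=o(N).$$
By Markov's inequality, both bounds also hold conditionally on $A$, with probability tending to one.

Changing $o(N)$ words on average changes both $\mathbb EH_A$ and the conditional entropy by $o(N)$. Let $\nu'$ be the law of $x'$ given $c$, and define $f_B$ like $f_A$, with $H_B$ in place of $H_A$. We have shown that $f_B(\nu')\le\min f_A+o(1)$.

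Bob's summarizer $\nu$ minimizes $f_B$, and $H_A\le H_B$. Hence
$$f_A(\nu)\le f_B(\nu)\le f_B(\nu')\le\min f_A+o(1),$$
so Bob passes. His distortion density is at most $f_B(\nu)+T\log2$, which is bounded. ∎
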